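# Which Average Effects Can a Reweighted Two-Way-Fixed-Effects Regression Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which weighted averages of period-specific treatment effects can be made the estimand of a two-way-fixed-effects regression, either by choosing the experimental design or by reweighting units. This amounts to asking when the DATE equation of Arkhangelsky, Imbens, Lei and Luo has a solution. Under staggered adoption, every single-peaked vector of time weights is attainable, including all discounted averages, and a solution can be found by scalar root finding. For weights with several peaks, one square-root inequality characterizes the heights of peaks and valleys that can occur. It excludes the day-weighted annual average of monthly effects, and it implies that reweighting removes almost none of the worst-case bias for seasonal estimands. Deciding whether a given weight vector is attainable is NP-hard, even under staggered adoption. For general treatment patterns, the problem is complete for the existential theory of the reals already with equal weights, and the solution set can be any compact real algebraic set defined over the rationals.

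## 1 Introduction

A large part of applied work with panel data rests on the two-way-fixed-effects (TWFE) regression. Arkhangelsky, Imbens, Lei and Luo (2024), henceforth AILL, make it robust by weighting the units:

$$
\hat\tau(\Pi)=\arg\min_{\tau}\min_{\alpha,\lambda}\sum_{i=1}^n\sum_{t=1}^T (Y_{it}-\alpha_i-\lambda_t-\tau W_{it})^2\,\frac{\Pi(W_i)}{\pi_i(W_i)}. \tag{1.1}
$$

Here $W_i\in\{0,1\}^T$ is the treatment path of unit $i$, $\pi_i$ is its distribution, and $\Pi$ is a *reshaped distribution* chosen by the analyst. The estimator converges to a doubly average treatment effect (DATE) $\sum_t\xi_t\tau_t$, where $\tau_t$ is the average effect in period $t$. To obtain prescribed weights $\xi$, the analyst must choose $\Pi$ to solve a quadratic system, the DATE equation. The same system describes the experiments in which unweighted TWFE has this estimand.

In this paper, we ask for which $\xi$ a solution exists. AILL reduce the equation for two periods and for treatments that occur at most once. With equal weights, they solve it for staggered adoption and for a family of transient designs. For other cases they suggest a nonconvex search without guarantees. This leaves open whether the discounted average, one of their motivating estimands, is attainable under staggered adoption with three or more periods.

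Section 3 treats staggered adoption. A change of variables turns the DATE equation into the motion of a ball that receives $T$ equal kicks at heights proportional to $\xi_1,\dots,\xi_T$. We use it to construct a solution for every single-peaked $\xi$. We then show that weights with peaks $P_0,\dots,P_k$, separated by valleys $V_1,\dots,V_k$, can be attained only if

$$
\sum_{j=1}^k\Big(\sqrt{P_{j-1}-V_j}+\sqrt{P_j-V_j}\Big)<\sqrt{P_0}+\sqrt{P_k}. \tag{1.2}
$$

Conversely, all heights satisfying (1.2) occur, up to scale, in every sufficiently long panel.

Section 4 shows that no efficient exact test covers all cases, unless P = NP. Once the dates are prescribed as well as the heights, attainability under staggered adoption is NP-hard. If arbitrary sets of paths are allowed, the DATE equation for the ordinary average effect is as hard as a general system of real polynomial equations.

Our results are related to work that computes the weights implied by a given design. Examples are de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021) for fixed assignments, and Athey and Imbens (2022) for random adoption dates. For balanced stepped-wedge trials, Lee, Turner and Kenny (2024) find calendar-time weights that form a parabola, a special case of the single-peaked shape. Chen (2024) recovers the designs and estimands implicit in a regression. His restrictions are linear because the Gram matrix is held fixed, whereas here it changes with $\Pi$. We study the inverse problem, which is to find the range of the map from designs to weights.

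We also connect to Xiong, Athey, Bayati and Imbens (2024), who choose rollout designs for precision, and to Arkhangelsky and Imbens (2022), who obtain double robustness in a larger class of linear estimators. Finally, the form of Theorem 4.2 follows the universality theorems of Mnëv (1988), Datta (2003), and Abrahamsen, Adamaszek and Miltzow (2022). We use a hardness result from the last of these.

Throughout, $T\ge2$, $[T]=\{1,\dots,T\}$, and $x_+=\max\{x,0\}$. A *weight vector* has nonnegative entries that sum to one. Vectors of weights or heights are extended by zero at $t=0$ and $t=T+1$.

## 2 Attainable Estimands

For $W\sim\Pi$, let $\bar W=T^{-1}\sum_tW_t$ and

$$
h_t(\Pi)=\operatorname{Cov}(W_t,\,W_t-\bar W),\qquad t\in[T]. \tag{2.1}
$$

In this notation the DATE equation reads $h(\Pi)=\xi\sum_th_t(\Pi)$. The sum $\sum_th_t(\Pi)$ is the variation in treatment that remains after removing the fixed effects. It must be positive for the regression to be defined.

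We use two results of AILL. First, $h_t(\Pi)\ge0$ for all $\Pi$ and $t$ (their Proposition 2.1). Second, suppose that effects are static, the $\pi_i$ are known, and their conditions of weak dependence, bounded second moments, and overlap on the support of $\Pi$ hold. Then, by their Theorem 2.1,

$$
\hat\tau(\Pi)=\sum_t\xi_t(\Pi)\tau_t+o_{\mathbb P}(1),\qquad \xi(\Pi)=\frac{h(\Pi)}{\sum_th_t(\Pi)}. \tag{2.2}
$$

Let $S\subseteq\{0,1\}^T$ be the set of available paths. We call $\Pi$ a *solution* for $\xi$ on $S$ if its support is contained in $S$ and $h(\Pi)$ is a positive multiple of $\xi$. We call $\xi$ *attainable on $S$* if a solution exists. By (2.2), this happens exactly when some estimator (1.1) is consistent for $\sum_t\xi_t\tau_t$ whatever the effects are.

## 3 Staggered Adoption

Let $w^j$ be the path with $j$ zeros followed by $T-j$ ones, and let $\mathcal W=\{w^0,\dots,w^T\}$. Thus $w^0$ is always treated and $w^T$ is never treated. We write $p_j=\Pi(w^j)$. The proofs for this section are in Appendix A.

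### 3.1 A change of variables

**Lemma 3.1.** *Let $H\in[0,\infty)^T$. There is a distribution $\Pi$ on $\mathcal W$ with $16T^2h(\Pi)=H$ if and only if there are real numbers $a_t$ and $b_t=a_t+2$, $t\in[T]$, such that*

$$
b_t^2-a_{t+1}^2=H_{t+1}-H_t,\qquad a_{t+1}\le b_t,\qquad t\in[T-1], \tag{3.1}
$$

$$
\Phi:=\sqrt{a_1^2+H_1}+\sqrt{b_T^2+H_T}=2T. \tag{3.2}
$$

*In that case, with $b_0=\sqrt{a_1^2+H_1}$ and $a_{T+1}=-\sqrt{b_T^2+H_T}$, such a distribution is*

$$
p_t=\frac{b_t-a_{t+1}}{4T},\qquad t=0,\dots,T. \tag{3.3}
$$

The lemma has a mechanical interpretation. A ball leaves the ground, receives $T$ equal upward kicks, and lands. Kick $t$ occurs at height $H_t$ and changes the velocity from $a_t$ to $b_t$. Equation (3.1) is conservation of energy between kicks, $p_t$ is the time between kicks, and (3.2) says that the flight lasts one unit of time.

### 3.2 Single-peaked weights

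A vector is *single-peaked* if it is nondecreasing up to some period and nonincreasing afterwards. Examples include discounted averages, averages over a window, and the effect in a single period.

**Theorem 3.1.** *Every single-peaked weight vector is attainable on $\mathcal W$. More generally, a single-peaked $\xi$ is attainable on $S\subseteq\mathcal W$ if and only if $S$ contains a nonconstant path and $\xi_{j+1}=\xi_j$ for every $j\in\{0,\dots,T\}$ with $w^j\notin S$.*

The proof is constructive. For $S=\mathcal W$, choose $k$ with $\xi_k$ maximal and set $(a_k,b_k)=(-1,1)$. Given $c\ge0$, put $H=c\xi$ and work outwards, keeping $b_t=a_t+2$:

$$
a_{t+1}=-\sqrt{b_t^2+H_t-H_{t+1}}\quad(t\ge k),\qquad b_t=\sqrt{a_{t+1}^2+H_{t+1}-H_t}\quad(t<k). \tag{3.4}
$$

Then solve (3.2) for $c$ by bisection on $[0,4T^2/\xi_k]$, and read off $\Pi$ from (3.3).

For equal weights this gives $p_0=p_T=(T+1)/(4T)$ and $p_j=1/(2T)$ otherwise, which is the solution that AILL use. For $T=3$ and discount factor $1/2$ it gives $p\approx(0.420,\,0.328,\,0.102,\,0.149)$.

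### 3.3 A square-root law for several peaks

Extend $\xi$ by zeros and merge equal neighbors. Let $P_0,\dots,P_k$ be the successive local maxima, and let $V_j$ be the minimum between $P_{j-1}$ and $P_j$. We call $(P_0,V_1,P_1,\dots,V_k,P_k)$ the *profile* of $\xi$. Single-peaked vectors are those with $k=0$.

**Theorem 3.2.**

*(i) If $\xi$ is attainable on $\mathcal W$, then for all $1\le i\le l\le k$,*

$$
\sum_{j=i}^l\Big(\sqrt{P_{j-1}-V_j}+\sqrt{P_j-V_j}\Big)<\sqrt{P_{i-1}}+\sqrt{P_l}. \tag{3.5}
$$

*In particular, (1.2) holds.*

*(ii) Conversely, let $k\ge1$, and let numbers with $0\le V_j<\min\{P_{j-1},P_j\}$ satisfy (1.2). For every sufficiently large $T$, some weight vector attainable on $\mathcal W$ has a profile proportional to $(P_0,V_1,\dots,V_k,P_k)$.*

Taking $i=l$ shows that attainable weights cannot vanish between two periods with positive weight. If all peaks equal $P$ and all $k$ valleys equal $V$, then (1.2) becomes

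$$
1-V/P<1/k^2 .
$$

Thus weights that dip ten times must dip by less than one percent, however long the panel is. By part (ii), this bound is sharp.

**Remark 3.1.** Consider twelve monthly observations from a non-leap calendar year. The average daily effect weights the months in proportion to $31,28,31,30,31,30,31,31,30,31,30,31$. The left side of (1.2) is $2(\sqrt3+4)\approx11.46$, and the right side is $2\sqrt{31}\approx11.14$. No distribution of adoption dates yields this estimand.

The weights in Remark 3.1 are close to equal weights, so little is lost by approximating them. For a seasonal estimand, such as the average effect over Decembers, approximation fails too.

**Corollary 3.1.** *Let $T=NL$ with $L\ge2$, and let $\xi$ be uniform on the $N$ periods in one residue class modulo $L$. For every $\Pi$ on $\mathcal W$ with $h(\Pi)\ne0$,*

$$
\sup_{\tau\in[0,1]^T}\Big|\sum_t\{\xi_t(\Pi)-\xi_t\}\tau_t\Big|\ \ge\ \Big(1-\frac1L\Big)\Big(1-\frac2N\Big).
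$$

Equal weights, which ignore the season altogether, have worst-case bias $1-1/L$. No reshaped distribution removes more than a fraction $2/N$ of it.

### 3.4 Discussion

These restrictions come from using a single regression coefficient, and they are not failures of identification. Any weight vector can be written as $\xi=U-D$, where

$$
U_t=\sum_{s=0}^{t-1}(\xi_{s+1}-\xi_s)_+,\qquad D_t=\sum_{s=0}^{t-1}(\xi_s-\xi_{s+1})_+ .
$$

Both vectors are nonnegative and nondecreasing. Theorem 3.1 therefore gives solutions $\Pi_U$ and $\Pi_D$ for their normalized versions, and (2.2) yields the following.

**Corollary 3.2.** *Under the conditions of (2.2), with overlap on $\mathcal W$, every DATE is consistently estimated by $\|U\|_1\hat\tau(\Pi_U)-\|D\|_1\hat\tau(\Pi_D)$. The second term is omitted if $D=0$.*

So two regressions always suffice. Their combination is consistent whenever both components are, and hence inherits the double robustness established by AILL.

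## 4 The Complexity of the DATE Equation

The proofs for this section are in Appendix B.

### 4.1 Staggered adoption with general weights

Theorem 3.2 determines the possible heights but leaves their dates free. The next result concerns the full vector.

**Theorem 4.1.** *Given $T$ and a weight vector $\xi$ with positive rational entries, it is NP-hard to decide whether $\xi$ is attainable on $\mathcal W$.*

When two consecutive weights are equal, the ball may either keep its velocity or reverse it. The proof uses these choices to encode the signs in the Partition problem. It needs weights specified to exponential precision, so it does not exclude efficient approximation.

### 4.2 General designs with equal weights

Outside staggered adoption, the ordinary average effect is already hard. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

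**Theorem 4.2.** *Consider the equal weights $\xi_t=1/T$.*

*(i) Let $Z\subset\mathbb R^k$ be a compact set defined by polynomial equations with rational coefficients. There are $T$ and $S\subseteq\{0,1\}^T$ such that an affine map with rational coefficients sends the set of solutions on $S$ bijectively onto $Z$. The inverse map is polynomial, and every solution has support exactly $S$.*

*(ii) Given $S$ as a list of paths, deciding whether equal weights are attainable on $S$ is $\exists\mathbb R$-complete.*

For example, take $Z=\{x\in\mathbb R:x^5-x-1=0\}$. This gives a design with exactly one valid reshaped distribution, whose probabilities cannot all be expressed by radicals. Other choices of $Z$ give any number of isolated solutions, a sphere, or a torus. The designs are artificial, but they show that the DATE equation has no general structure, such as a hidden convexity, that a solver could rely on.

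## 5 Conclusion

Under staggered adoption, one reweighted TWFE regression can target every single-peaked average of period effects, and two can target every average. A sharp square-root inequality limits how much the weights of one regression can oscillate. Exact solvability is NP-hard for staggered adoption and $\exists\mathbb R$-complete in general. We have not addressed which solution minimizes the variance, or how quickly approximate solutions can be found.

## Appendix A. Proofs for Staggered Adoption

### A.1 Proof of Lemma 3.1

Let $\Pi$ be a distribution on $\mathcal W$. Set $W_0=0$ and $W_{T+1}=1$, so that (2.1) gives $h_0=h_{T+1}=0$. Write $x_t=\mathbb E W_t$ and $m=\mathbb E\bar W$. Then $h_t=x_t(1-x_t)-\operatorname{Cov}(W_t,\bar W)$. The difference $W_{t+1}-W_t$ is the indicator of $\{W=w^t\}$, and on this event $\bar W=1-t/T$. Hence

$$
h_{t+1}-h_t=p_t\,(m+t/T-x_t-x_{t+1}),\qquad t=0,\dots,T. \tag{A.1}
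$$

This differencing identity is due to AILL, who use it for equal weights in the proof of their Theorem C.1.

Define $b_t=2T(m-2x_t)+2t$ and $a_t=b_t-2$. Then

$$
b_t-a_{t+1}=4Tp_t,\qquad b_t+a_{t+1}=4T(m+t/T-x_t-x_{t+1}).
$$

So (3.1) holds for $t=0,\dots,T$ with $H=16T^2h$. Since $b_0=2Tm\ge0$ and $a_{T+1}=-2T(1-m)\le0$, the cases $t=0$ and $t=T$ give (3.2).

Conversely, suppose that (3.1) and (3.2) hold. With $b_0$ and $a_{T+1}$ as in the statement, (3.1) also holds at $t=0$ and $t=T$. The numbers (3.3) are nonnegative, and their sum is $(b_0-a_{T+1}+2T)/(4T)=1$.

Let $a',b',H'$ be obtained from this distribution by the first part of the proof. The sequences $(b_0,a_1,b_1,\dots,a_{T+1})$ and $(b'_0,a'_1,b'_1,\dots,a'_{T+1})$ have the same successive differences, so the first equals the second plus a constant $\kappa$. Therefore

$$
(H-H')_{t+1}-(H-H')_t=8T\kappa p_t,\qquad t=0,\dots,T.
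$$

Summing over $t$ gives $\kappa=0$, and hence $H=H'$. ∎

We record two facts for later use. First, (3.1) at $t$ is equivalent to

$$
\begin{cases}
b_t=\sqrt{a_{t+1}^2+H_{t+1}-H_t}&\text{if }H_{t+1}>H_t,\\
a_{t+1}=-\sqrt{b_t^2+H_t-H_{t+1}}&\text{if }H_{t+1}<H_t,\\
a_{t+1}\in\{b_t,\,-|b_t|\}&\text{if }H_{t+1}=H_t.
\end{cases} \tag{A.2}
$$

Second, given (3.1), define the energies $E_t=b_t^2+H_t=a_{t+1}^2+H_{t+1}$ for $t=0,\dots,T$. Then $\Phi=\sqrt{E_0}+\sqrt{E_T}$. For $t\in[T]$ and $V\le H_t$,

$$
\big|\sqrt{E_t-V}-\sqrt{E_{t-1}-V}\big|\le2,\qquad\text{strictly if }V<H_t. \tag{A.3}
$$

This is the triangle inequality for the vectors $(a_t+2,\sqrt{H_t-V})$ and $(a_t,\sqrt{H_t-V})$.

### A.2 Proof of Theorem 3.1

If $S$ contains only constant paths, then $h=0$. If $w^j\notin S$, then $h_{j+1}=h_j$ by (A.1). This proves necessity.

For sufficiency, fix a period where $\xi$ is maximal. Let $\{k,\dots,l\}$ be the largest interval containing it such that $w^j\notin S$ for $k\le j<l$. The vector $\xi$ is constant on this interval. Its length $\nu=l-k+1$ is less than $T$, because $S$ contains a nonconstant path.

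Let $H=c\xi$ with $c\ge0$, set $a_k=-\nu$, and define the other velocities outwards. Whenever $w^t\notin S$, impose $a_{t+1}=b_t$. In particular, $b_l=\nu$. Whenever $w^t\in S$, use (3.4). The square roots are real because $\xi$ is single-peaked. Thus (3.1) holds, and $\Phi$ is a continuous function of $c$.

At $c=0$ we have $|b_{t+1}|\le|b_t|+2$, so $|b_T|\le\nu+2(T-l)$. This is strict if $l<T$, since then $w^l\in S$ and $|b_{l+1}|=|2-\nu|<\nu+2$. In the same way, $|a_1|\le\nu+2(k-1)$, strictly if $k>1$. At least one of the two bounds is strict, so

$$
\Phi(0)=|a_1|+|b_T|<2T.
$$

On the other hand, $E_{k-1},E_k\ge c\xi_k$, and (A.3) with $V=0$ gives $\Phi(c)\ge2\sqrt{c\xi_k}-2T$. Hence $\Phi(c)=2T$ for some $c\in(0,4T^2/\xi_k]$. Lemma 3.1 yields a solution on $\mathcal W$ with $p_t=0$ for all $t\in[T-1]$ such that $w^t\notin S$.

It remains to check the two constant paths. By (A.1),

$$
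h_1=p_0(m-p_0),\qquad h_T=p_T(1-p_T-m).
$$

Since $h\ne0$, some nonconstant path has positive mass, so $p_0<m<1-p_T$. If $w^0\notin S$, then $\xi_1=0$, which forces $p_0=0$. If $w^T\notin S$, then $\xi_T=0$, which forces $p_T=0$. ∎

### A.3 Proof of Theorem 3.2

**Part (i).** The inequality is homogeneous, so we may take $P_j$ and $V_j$ to be the profile of $H=16T^2h$. Let $r_j$ be the last period of peak $j-1$, and let $s_j+1$ be the first period of peak $j$. Then $r_j<s_j<r_{j+1}$, $E_{r_j}\ge P_{j-1}$, and $E_{s_j}\ge P_j$.

Consider the run of periods at the bottom of valley $j$. By (A.2), its first period has $a<0$ and its last period has $b>0$. Let $t$ be the first period of the run with $b_t>0$. Then $a_t\le0$, because either $t$ starts the run or $a_t\le b_{t-1}\le0$. Consequently,

$$
\sqrt{E_{t-1}-V_j}+\sqrt{E_t-V_j}=|a_t|+|b_t|=2.
$$

All periods in $\{r_j+1,\dots,s_j\}$ have height at least $V_j$. Applying (A.3) to those other than $t$ gives

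$$
\sqrt{E_{r_j}-V_j}+\sqrt{E_{s_j}-V_j}\le2(s_j-r_j). \tag{A.4}
$$

Next, (3.2) and (A.3) with $V=0$ give

$$
2T=\sqrt{E_0}+\sqrt{E_T}<\sqrt{E_{r_i}}+2r_i+\sqrt{E_{s_l}}+2(T-s_l).
$$

The inequality is strict because $H_{r_i}>0$. Combining it with the sum of (A.4) over $j$, we obtain

$$
\sum_{j=i}^l\Big(\sqrt{E_{r_j}-V_j}+\sqrt{E_{s_j}-V_j}\Big)\le2(s_l-r_i)<\sqrt{E_{r_i}}+\sqrt{E_{s_l}} .
$$

Now lower each $E_{r_j}$ to $P_{j-1}$ and each $E_{s_j}$ to $P_j$. The strict inequality between the outer expressions is preserved. This is clear for the energies that appear only on the left. For $E_{r_i}$ and $E_{s_l}$, it holds because $\sqrt E-\sqrt{E-V}$ is nonincreasing in $E$. This proves (3.5).

**Part (ii).** Rescale the profile so that $\sqrt{P_0}+\sqrt{P_k}=2T$. The left side of (1.2) then equals $2T(1-\varepsilon)$, where $\varepsilon>0$ does not depend on $T$. All heights are $O(T^2)$. Constants below depend only on the original profile.

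We first build a sequence satisfying (3.1) in which each peak lasts one period. Give peak $0$ the velocities $(a,b)=(0,2)$. Suppose that peak $j-1$ has $b=\beta_{j-1}$, and put

$$
A_j=\sqrt{\beta_{j-1}^2+P_{j-1}-V_j},\qquad n_j=\Big\lceil\tfrac12\big(A_j+\sqrt{P_j-V_j}\big)\Big\rceil,\qquad B_j=2n_j-A_j .
$$

Append $n_j$ periods of height $V_j$, with $a=-A_j$ in the first and $a_{t+1}=b_t$ between them. The last has $b=B_j$, and $0\le B_j-\sqrt{P_j-V_j}<2$. Then append peak $j$ with

$$
a=\sqrt{B_j^2-(P_j-V_j)}=O(\sqrt T),\qquad \beta_j=a+2 .
$$

All these steps satisfy (A.2). Since $A_j=\sqrt{P_{j-1}-V_j}+O(\sqrt T)$, the sequence has length $(1-\varepsilon)T+O(\sqrt T)$.

To reach length $T$, prepend $M=\varepsilon T+O(\sqrt T)$ periods of a common height $y\in[0,P_0]$. Define their velocities backwards by the second formula in (3.4). This does not change the profile, and $\Phi$ is continuous in $y$.

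At $y=P_0$ we have $\Phi\ge\sqrt{P_0}+\sqrt{P_k}=2T$. At $y=0$ we have $b_M=\sqrt{P_0}$ and $b_{t-1}=|b_t-2|$ for $t\in[M]$. Therefore

$$
\Phi\le\max\{2,\sqrt{P_0}-2M\}+\sqrt{P_k}+O(\sqrt T)<2T
$$

for large $T$, because both $M$ and $\sqrt{P_0}$ grow linearly in $T$. So some $y$ satisfies (3.2), and Lemma 3.1 applies. ∎

### A.4 Proof of Corollary 3.1

Let $\ell=1/N$ and $g_t=\min\{\xi_t(\Pi),\ell\}$. We first show that the total ascent of $g$ satisfies

$$
A(g):=\sum_{t=0}^{T-1}(g_{t+1}-g_t)_+\le2\ell. \tag{A.5}
$$

If $\xi(\Pi)$ has no valley below $\ell$, then $g$ is single-peaked and $A(g)\le\ell$. Otherwise, let $V_i$ and $V_l$ be the first and last valleys below $\ell$. The ascent of $g$ is at most $\ell$ before valley $i$, and at most $\ell-V_l$ after valley $l$.

Between these valleys, $\xi(\Pi)$ has total ascent $u=\sum_{j=i}^{l-1}(P_j-V_j)$ and total descent $u+V_i-V_l$. By subadditivity of the square root, (3.5), and $\sqrt P-\sqrt{P-V}\le\sqrt V$,

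$$
\sqrt u+\sqrt{u+V_i-V_l}\le\sum_{j=i}^{l-1}\Big(\sqrt{P_j-V_j}+\sqrt{P_j-V_{j+1}}\Big)<\sqrt{V_l}+\sqrt{V_i}.
$$

Hence $u<V_l$, which proves (A.5).

Let $I$ be the support of $\xi$. An interval of $r$ periods contains at most $r/L+1-1/L$ points of $I$. Apply this to the maximal intervals of $\{t:g_t>y\}$ and integrate over $y>0$. The number of these intervals integrates to $A(g)$, so

$$
\sum_{t\in I}g_t\le\frac1L\sum_tg_t+\Big(1-\frac1L\Big)A(g)\le\frac1L+\Big(1-\frac1L\Big)\frac2N .
$$

The supremum in the statement equals $1-\sum_t\min\{\xi_t(\Pi),\xi_t\}=1-\sum_{t\in I}g_t$. ∎

## Appendix B. Proofs of the Complexity Results

### B.1 Proof of Theorem 4.1

The Partition problem asks whether given positive integers $\alpha_1,\dots,\alpha_N$ admit signs with $\sum\pm\alpha_i=0$. It is NP-complete (Karp, 1972), and we may assume that $N\ge4$. Put

$$
A=\sum_i\alpha_i,\quad \epsilon=\frac1{20A^2},\quad\eta=\epsilon^3,\quad M=2N-1,\quad T=2M+6\ge20,\quad R=\frac T{1-\eta^2}.
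$$

Let

$$
\gamma=(\epsilon^2\alpha_1,\ \epsilon^4,\ \epsilon^2\alpha_2,\ \epsilon^4,\ \dots,\ \epsilon^2\alpha_N)\in\mathbb R^M,\qquad \Gamma=\sum_j\gamma_j\in[\epsilon^2,2A\epsilon^2].
$$

Let $\bar\gamma$ be $\gamma$ with each entry $\epsilon^4$ replaced by zero. Define $G\in\mathbb R^T$ by $G_1=(R+\Gamma/R)^2$ and the successive increments

$$
\eta^2,\ -1,\ 1,\quad -4\gamma_1,\ 0,\ -4\gamma_2,\ 0,\ \dots,\ 0,\ -4\gamma_M,\quad -1,\ 1,\ -\eta^2 .
$$

Then $G_T=(R-\Gamma/R)^2$. All entries are positive rationals computable in polynomial time. We show that $\xi\propto G$ is attainable if and only if a partition exists.

Write a candidate vector of heights as $H=\lambda G$, where $\lambda=(1-\delta)^2$ and $\delta<1$. In Steps 1–3, consider any velocities satisfying (3.1).

**Step 1: the two dips.** By (A.2), the two pairs of increments $(-1,1)$ amount to

$$
\sqrt{b_2^2+\lambda}+\sqrt{a_4^2+\lambda}=2,\qquad \sqrt{b_{T-3}^2+\lambda}+\sqrt{a_{T-1}^2+\lambda}=2. \tag{B.1}
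$$

Hence $\delta\ge0$, and each of these four velocities has square at most $(1+\delta)^2-(1-\delta)^2=4\delta$. Conversely, if one velocity in either equation has square at most $4\delta$, the equation determines a nonnegative value of the other, continuously.

**Step 2: the scale.** The first and last increments give

$$
a_1=\sqrt{(b_2-2)^2+\lambda\eta^2}-2,\qquad b_T=2-\sqrt{(a_{T-1}+2)^2+\lambda\eta^2}.
$$

So $|a_1|,|b_T|\le2\sqrt\delta+\eta\le3$. Since $\sqrt{H_1}+\sqrt{H_T}=2R(1-\delta)$, we can write

$$
\Phi-2T=2R(\eta^2-\delta)+e,\qquad 0\le e\le6 .
$$

If $\delta\le1/2$, then $2\sqrt{H_1},2\sqrt{H_T}\ge16$, and so $e\le(a_1^2+b_T^2)/16\le\delta+\eta^2$. If $\delta>1/2$, then $e\le12\delta$. In both cases, $\delta\ge2\eta^2$ implies $e\le12\delta<2R(\delta-\eta^2)$. We conclude that

$$
\Phi\ge2T\ \text{ if }\delta=\eta^2,\qquad \Phi<2T\ \text{ if }\delta\ge2\eta^2. \tag{B.2}
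$$

**Step 3: the signs.** Let $u_j=a_{2j+2}$ and $v_j=b_{2j+3}$ for $j\in[M]$, so that $u_1=a_4$ and $v_M=b_{T-3}$. By (A.2), the middle increments amount to

$$
v_j=2-\sqrt{(u_j+2)^2+4\lambda\gamma_j},\qquad u_{j+1}=f_j(v_j), \tag{B.3}
$$

where each $f_j$ is either $v\mapsto v$ or $v\mapsto-|v|$.

Suppose that $0\le\delta\le2\eta^2$ and $|u_1|\le3\eta$. Put $\rho_j=-u_j-v_j$. As long as $|u_j|\le1$, we have $\rho_j\ge0$ and $2(2+u_j)\rho_j+\rho_j^2=4\lambda\gamma_j$. It follows that

$$
\rho_j\le2\gamma_j,\qquad|\rho_j-\gamma_j|\le\gamma_j(|u_j|+\gamma_j+4\eta^2).
$$

By induction, $|u_j|\le3\eta+2\sum_{i<j}\gamma_i\le1$ for all $j$. Therefore

$$
\sum_j|\rho_j-\bar\gamma_j|\le4\Gamma^2+N\epsilon^4\le17A^2\epsilon^4\le\eta .
$$

Compare (B.3) with the recursion $\bar u_1=0$, $\bar v_j=-\bar u_j-\bar\gamma_j$, $\bar u_{j+1}=f_j(\bar v_j)$. Each $f_j$ is 1-Lipschitz, so

$$
|v_M-\bar v_M|\le|u_1|+\eta. \tag{B.4}
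$$

As the $f_j$ vary, the values of $|\bar v_M|$ are exactly the numbers $\epsilon^2|\sum\pm\alpha_i|$. No other value occurs, because $f_j$ can only change a sign. To see that all of them occur, choose $f_{2i-1}(v)=-|v|$. Then $\bar v_{2i}=|\bar v_{2i-1}|$, and $f_{2i}$ can give this number either sign before $\epsilon^2\alpha_{i+1}$ enters.

**Step 4: equivalence.** Suppose that $\xi$ is attainable. By (B.2), $\delta<2\eta^2$, so Step 1 gives $|u_1|,|v_M|\le3\eta$. By (B.4), $|\bar v_M|\le7\eta<\epsilon^2$. Since $\sum\pm\alpha_i$ is an integer, a partition exists.

Conversely, suppose that a partition exists, and fix maps $f_j$ with $\bar v_M=0$. For $\delta\in[\eta^2,2\eta^2]$, set $b_2=2\sqrt\delta$ and $a_4=0$. This solves the first equation in (B.1). Now run (B.3). By (B.4), $|b_{T-3}|\le\eta\le2\sqrt\delta$, so the second equation in (B.1) determines $a_{T-1}\ge0$. The remaining velocities follow from (A.2).

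We obtain a solution of (3.1) that depends continuously on $\delta$. By (B.2), some $\delta$ in the interval satisfies (3.2), and Lemma 3.1 shows that $\xi$ is attainable. ∎

### B.2 Encoding quadratic systems

**Lemma B.1.** *Consider finitely many equations of the form $\sum_i(A_is_i^2+B_is_i)=C$ in variables $s_i\in[0,1]$, with integer coefficients written in unary. One can construct in polynomial time a set of paths $S$ whose solutions $\Pi$ for equal weights correspond bijectively to the solutions $s$ of the system. The map $\Pi\mapsto s$ is linear with rational coefficients, and its inverse is quadratic. If all $s_i\in(0,1)$, then $\Pi$ has support $S$.*

*Proof.* **Step 1: a normal form.** Double each equation and substitute $2s=1+s^2-(1-s)^2$. Write integer multiples as repeated terms, and replace each negative term $-y$ by $(1-y)-1$. Give each term its own copy $s'$ of its variable $s$, tied to it by the equation $s'^2+(1-s^2)=1$. Every equation now has the form

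$$
\sum_{i\in I}\phi_i(s_i)=C,\qquad \phi_i(s)\in\{s^2,\ (1-s)^2,\ 1-s^2,\ 1-(1-s)^2\}, \tag{B.5}
$$

with distinct variables and an integer $C$. Let $d$ be the resulting number of variables. Put $N=d+2+\max|C|$ and $\beta=1/(2N+1)$.

**Step 2: the paths.** Let $\Omega$ be a disjoint union of blocks $\Omega_1,\dots,\Omega_{2N+1}$. For $i\le d$, the block has four points, labeled $00_i,01_i,10_i,11_i$. The other blocks are singletons. We specify each period by a subset of $\Omega$. The path of a point is treated in exactly those periods whose subsets contain it.

To the four functions in (B.5), associate the sets $\{10_i\}$, $\{01_i\}$, $\Omega_i\setminus\{10_i\}$ and $\Omega_i\setminus\{01_i\}$, respectively. To an equation, associate the union $Q$ of the sets of its terms. Form a list $\mathcal L$ consisting of:

- **(a)** for each $i\le2N+1$, two disjoint sets $F_i,F_i'$, each a union of $N$ blocks, that together cover $\Omega\setminus\Omega_i$;
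- **(b)** for all distinct $i,j,k,l$, the sets $F\cup\Omega_i\cup\Omega_j$ and $F\cup\Omega_k\cup\Omega_l$, where $F$ is one chosen union of $N-2$ other blocks;
- **(c)** for each equation, the union of $Q$ with $N-C$ singleton blocks, and its union with $N-C+1$ singleton blocks;
- **(d)** the complement of each entry in (a)–(c).

Let $\mu$ be the length of $\mathcal L$. Each point lies in $\mu/2$ of its entries. The periods are $2N+1-2d$ copies of $\mathcal L$, together with $\mu$ copies of each of the sets

$$
K_i=F_i\cup\{10_i,11_i\},\qquad K_i'=F_i'\cup\{01_i,11_i\},\qquad i\le d.
$$

Thus $T=\mu(2N+1)$. The sets in (a) separate the blocks, and $K_i,K_i'$ separate the points of $\Omega_i$. Distinct points therefore have distinct paths, and we identify $\Omega$ with $S$.

Let $\rho$ equal $1$ at each point $11_i$, equal $-1$ at each point $00_i$, and vanish elsewhere. A point is treated in $T/2+\mu\rho$ periods, so $\bar W=1/2+\beta\rho$. Hence a period with subset $F$ has

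$$
h_F=\Pi(F)\{1-\Pi(F)\}-\beta\operatorname{Cov}(\mathbf 1_F,\rho). \tag{B.6}
$$

**Step 3: the block masses.** Suppose that $h_F=c>0$ for all periods. Comparing (B.6) for $F\in\mathcal L$ and its complement gives

$$
\operatorname{Cov}(\mathbf 1_F,\rho)=0,\qquad \Pi(F)=\frac{1\pm\theta}2,\qquad\text{where }\theta=\sqrt{1-4c}\in[0,1).
$$

By (a), $\Pi(\Omega_i)=1-\Pi(F_i)-\Pi(F_i')\in\{0,\theta\}$. If $r$ blocks have positive mass, then $\theta=1/r$, and so $r\ge2$. The probability $\Pi(F_1)=(r\pm1)/(2r)$ is a multiple of $1/r$, so $r$ is odd.

If $r<2N+1$, there are therefore two blocks of positive mass and two of zero mass. The corresponding sets in (b) differ in probability by $2\theta$, which is impossible. Hence $\theta=\beta$.

Writing $q=\Pi/\beta$, we have $q(\Omega_i)=1$, $c=\beta^2N(N+1)$, and $q(F)\in\{N,N+1\}$ for all $F\in\mathcal L$. The two sets in (c) then force $q(Q)=C$.

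**Step 4: the masses within blocks.** By (a), $\operatorname{Cov}(\mathbf 1_{\Omega_i},\rho)=0$ for every block. For a singleton block, this gives $\mathbb E\rho=0$. For $i\le d$, it then gives $q(11_i)=q(00_i)=:y_i$.

Define $s_i=q(10_i)+q(11_i)\in[0,1]$. Then $q(K_i)=N+s_i$ and $q(K_i')=N+1-s_i$. By (B.6),

$$
h_{K_i}=h_{K_i'}=\beta^2\{N(N+1)+s_i(1-s_i)-y_i\}. \tag{B.7}
$$

Equating this with $c$ yields

$$
q(11_i)=q(00_i)=s_i(1-s_i),\qquad q(10_i)=s_i^2,\qquad q(01_i)=(1-s_i)^2. \tag{B.8}
$$

Thus $s$ determines $\Pi$, and the conditions $q(Q)=C$ are exactly the equations (B.5).

Conversely, given a solution $s$, define $q$ by (B.8), set $q=1$ on the singleton blocks, and let $\Pi=\beta q$. Then $\mathbb E\rho=0$. Each $F\in\mathcal L$ has $q(F)\in\{N,N+1\}$ and, for every $i$, contains both or neither of $00_i$ and $11_i$. Hence $h_F=\beta^2N(N+1)$. By (B.7), the remaining periods have the same value. The claim about the support follows from (B.8). ∎

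### B.3 Proof of Theorem 4.2

**Part (i).** Introduce variables for the monomials in the equations defining $Z$ and for their partial products. The system then consists of linear equations and equations $xy=z$. Replace each of the latter by $u=x+y$ and $u^2-x^2-y^2=2z$, with a new variable $u$.

All new variables are polynomials in the original ones, so they are bounded on $Z$. Substitute $x=L(2s-1)$ for each variable, with an integer $L$ large enough that every solution has all $s\in(0,1)$. Clear denominators and apply Lemma B.1.

**Part (ii).** Attainability is a system of polynomial equations and inequalities of polynomial size, so the problem lies in $\exists\mathbb R$.

For hardness we use Theorem 7 of Abrahamsen, Adamaszek and Miltzow (2022): it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Replace each equation $xy=1$ by $2u=x+y$ and $4u^2-x^2-y^2=2$. The new variable $u$ automatically lies in $[1/2,2]$.

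Substitute $x=(1+3s)/2$ for each variable and clear denominators. The coefficients are bounded by an absolute constant, so Lemma B.1 gives a polynomial-time reduction. ∎
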